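# Entropy Bounds Fail for Conjunctive Queries on Quantum Databases: An Exponential Gap in the Size Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case size bounds for conjunctive queries are proved with entropy inequalities, and on classical databases this method is exact. We ask whether it survives for quantum data, where a relation is a subspace, a join is an intersection, and size is dimension. We show that it fails by more than any constant factor in the exponent. For every integer $\lambda\ge1$ we construct a conjunctive query, with projections and without functional dependencies, whose von Neumann exponent is at most $3\lambda+5$ by strong subadditivity, while its true size exponent is finite and at least $e^{\lambda}$. The number of variables grows with $\lambda$. The underlying result concerns the Rényi entropy of order zero. For up to five parties, the logarithms of the Schmidt ranks of a pure state are known to form a maximum of symmetric submodular functions. We prove that, as the number of parties grows, no such maximum approximates them within a constant factor.

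## 1 Introduction

Entropic size bounds rest on one observation. Choose an answer of a query uniformly at random, and extend it to a tuple of the join. The entropy of the head is then the logarithm of the answer size, and the entropy of each atom is at most the logarithm of the size of its relation. Every entropy inequality that bounds the head by the atoms therefore bounds the answer. This gives the AGM bound [2] and the polymatroid bound [11]. Using all entropy inequalities gives the exact worst-case exponent [10].

Uotila and Lu [17] carried this argument over to quantum states and Rényi entropies of order $\alpha\in(0,1)$. Their program is restricted to classical states, and its value is either at most one or infinite. They suggest that quantum information theory should matter more when the stored data is itself quantum. We take up that suggestion, using the dictionary in Table 1.

| Database | Classical data | Quantum data |
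|---|---|---|
| relation | set of tuples | subspace |
| join | intersection of cylinders | intersection of subspaces |
| projection | image | support of a partial trace |
| logarithm of the size | $\log$ of a support size | $H_0=\log\operatorname{rank}$ |
| entropy | Shannon | von Neumann |
| entropy bounds the answer size | yes | no (Theorem 5) |

*Table 1: Classical and quantum counterparts of the database concepts.*

With this dictionary, the worst-case exponent is the value of the program of [17] at order zero, without the classicality constraint. It thus depends on the inequalities satisfied by Schmidt ranks, which Linden, Mosonyi and Winter left open [14]. These inequalities are known for four parties [4, 16] and five parties [5]. In both cases, every upper bound on one entropy that follows from strong subadditivity also holds for logarithms of ranks. If this were true in general, the entropy method would apply unchanged to quantum databases.

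Our contributions are the following.

- We define quantum databases and the linear program that strong subadditivity gives for them. The program correctly decides whether the size exponent is finite (Theorem 3).
- We construct pure states whose Schmidt ranks violate consequences of strong subadditivity by an arbitrarily large factor in the exponent (Theorem 4).
- We deduce that the size exponent of a query can be exponential in the value of the program (Theorem 5). For each of our queries, the gap persists for all sufficiently small positive Rényi orders.

Section 2 collects the prerequisites. Section 3 introduces the model and states the main results, and Section 4 proves them. We end with the limits of the results and some open questions.

**Related research.** Cadney, Huber, Linden and Winter [4] proved rank inequalities by applying a local filter and then strong subadditivity. Song, Chen, Sun and Hu [16] completed the four-party list. The closest work is that of Cohen [5], who determined the five-party cone with a stronger filtering lemma. Collins [6] showed that typical projections for overlapping subsystems cannot always be performed simultaneously. This is a different obstruction caused by crossing cuts, and we do not use it.

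Two ideas in our proof come from complexity theory. Replacing a parity by a low-degree polynomial on a window of typical values is how Alman and Williams [1] proved that Hadamard matrices are not rigid. Amplifying a small gap by repeated substitution is in the spirit of Braverman, Garg and Schvartzman [3]. What we add is the use of such a polynomial to control two crossing cuts at once, and a unitary symmetry that lets the step be repeated without loss.

## 2 Prerequisites

All Hilbert spaces are complex and finite-dimensional. Logarithms have base two, and $h$ is the binary entropy function.

### 2.1 Conjunctive queries

A conjunctive query is
$$Q = R_0(u_0)\leftarrow R_1(u_1)\wedge\dots\wedge R_m(u_m).$$
We treat the $u_j$ as sets of variables. The relation symbols are distinct, and every variable in $\mathrm{var}(Q)$ occurs in the body. The query is *full* if $u_0=\mathrm{var}(Q)$.

### 2.2 Entropies and ranks

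For a state $\rho$ and $\alpha\in(0,1)$, let $H_\alpha(\rho)=\frac1{1-\alpha}\log\operatorname{Tr}\rho^\alpha$. The limits are $H_0(\rho)=\log\operatorname{rank}\rho$ and the von Neumann entropy $H_1(\rho)$.

Let $V$ be a finite set of parties. A *cut* is a subset $S\subseteq V$, with complement $S^c$. For a vector $\chi\in\bigotimes_{v\in V}\mathcal H_v$, let $r_S(\chi)$ be its Schmidt rank across $S$.

**Definition 1.** A function $f\colon2^V\to\mathbb R$ is *symmetric submodular* if $f(\emptyset)=0$, $f(S)=f(S^c)$, and $f(S)+f(T)\ge f(S\cap T)+f(S\cup T)$ for all $S,T$.

Such functions are nonnegative. By strong subadditivity [13], the function $S\mapsto H_1(\rho_S)$ of a pure state is symmetric submodular. Submodularity for $S$ and $T^c$ gives
$$f(S)+f(T)\ge f(S\setminus T)+f(T\setminus S)\ge f(S\triangle T).\tag{1}$$

**Theorem 1** ([4, Theorem 1]). *For every vector and all cuts $S,T$, we have $r_{S\cap T}\le r_Sr_T$.*

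**Theorem 2** ([5, Theorem 1(c)]). *For a nonzero vector on five parties, $S\mapsto\log r_S$ is a pointwise maximum of cut functions of graphs with nonnegative edge weights.*

Graph cut functions are symmetric submodular.

### 2.3 Exterior algebras

For $M\ge1$ and $S\subseteq V$, let
$$\Lambda_M(S)=\Lambda(\mathbb C^S\otimes\mathbb C^M).$$
Its generators are $e_{v,\mu}$ for $v\in S$ and $\mu\in[M]$. The monomials in them form an orthonormal basis, so the dimension is $2^{|S|M}$. An invertible linear map of $\mathbb C^V\otimes\mathbb C^M$ acts on $\Lambda_M(V)$ as an algebra automorphism.

The wedge product identifies $\Lambda_M(S)\otimes\Lambda_M(S^c)$ with $\Lambda_M(V)$. For $\psi\in\Lambda_M(V)$, we let $r_S(\psi)$ be the Schmidt rank in this decomposition. The span of the Schmidt vectors in $\Lambda_M(S)$ is the *support* of $\psi$ on $S$. Rank is subadditive in $\psi$, and it has three further properties.

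- **(R1)** If an invertible map sends the generator spaces of $S$ and $S^c$ onto those of $T$ and $T^c$, then it takes $\psi$ to a vector whose rank across $T$ is $r_S(\psi)$.
- **(R2)** $r_S(\psi\wedge\psi')\le2\,r_S(\psi)\,r_S(\psi')$.
- **(R3)** $r_T(\psi)\le2^{|S\triangle T|M}\,r_S(\psi)$.

For (R2), split each right factor of $\psi$ into its even and odd parts before reordering. For (R3), move one party at a time, expanding in its $2^M$ monomials.

### 2.4 Representations of the unitary group

We use the following standard facts [8, 9]. The irreducible $SU(N)$-modules occurring in $\Lambda(\mathbb C^\ell\otimes\mathbb C^N)$ are the modules $E_c$ whose Young diagrams have column lengths $N\ge c_1\ge\dots\ge c_\ell\ge0$. The module $E_c$ embeds in $\bigotimes_j\Lambda^{c_j}\mathbb C^N$. Its dimension is the product, over the boxes in row $s$ and column $j$, of $N+j-s$ divided by the hook length.

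Each numerator is at least $N+1-s$, and each hook length is at most $c_j-s+\ell$. Column $j$ therefore contributes at least $\binom N{c_j}\big/\binom{c_j+\ell-1}{\ell-1}$. Hence
$$\dim E_c\ge(N+1)^{-\ell^2}\prod_{j=1}^{\ell}\binom N{c_j}.\tag{2}$$

## 3 Size bounds for quantum databases

### 3.1 Relations as subspaces

**Definition 2** (Quantum database). A *quantum database* $D$ for $Q$ assigns a Hilbert space $\mathcal H_X$ to each variable, and a subspace $R_j\subseteq\mathcal H_{u_j}=\bigotimes_{X\in u_j}\mathcal H_X$ to each atom. The *join* is
$$Q'(D)=\bigcap_{j=1}^m R_j\otimes\mathcal H_{\mathrm{var}(Q)\setminus u_j}.$$
The *answer* $Q(D)$ is the smallest subspace of $\mathcal H_{u_0}$ with $Q'(D)\subseteq Q(D)\otimes\mathcal H_{\mathrm{var}(Q)\setminus u_0}$. We write $|Q(D)|=\dim Q(D)$ and $\mathrm{rmax}(D)=\max_j\dim R_j$.

**Example 1.** Encode each tuple $t$ of a classical database as a basis vector $|t\rangle$, as in [17], and each relation as the span of its tuples. The join and the answer are then spanned by the classical join and the classical answer. All sizes agree with the usual ones.

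**Definition 3** (Size exponents). For $\alpha\in[0,1]$, let
$$q_\alpha(Q)=\sup_{D,\rho}\frac{H_\alpha(\rho_{u_0})}{\log\mathrm{rmax}(D)},$$
where $\mathrm{rmax}(D)\ge2$ and $\rho$ is a state supported on $Q'(D)$.

The head marginal of the maximally mixed state on $Q'(D)$ has support $Q(D)$. Thus $q_0(Q)$ is the worst-case exponent in $|Q(D)|\le\mathrm{rmax}(D)^{q_0(Q)}$.

### 3.2 The entropy program

We add a purifying party $*$ to the variables. The quantum counterpart of the polymatroid bound is the value $c(Q)$ of the linear program
$$\begin{array}{ll}\text{maximize}&f(u_0)\\ \text{subject to}&f(u_j)\le1\quad\text{for all }j\in[m],\\ &f\text{ is symmetric submodular on }\mathrm{var}(Q)\cup\{*\}.\end{array}$$
A state on the join satisfies $H_1(\rho_{u_j})\le\log\dim R_j$, so $q_1(Q)\le c(Q)$.

The size bound $|Q(D)|\le\mathrm{rmax}(D)^{c(Q)}$ follows whenever some state on the join has a head marginal that is maximally mixed on $Q(D)$. This covers classical databases and full queries. By Theorem 2, the bound also holds for all queries with at most four variables. In general, the program determines whether the exponent is finite.

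**Theorem 3** (Finiteness). *Call $Q$ separated if, for every head variable $X$ and every non-head variable $Y$, some atom contains exactly one of them. If $Q$ is separated, then $c(Q)$ and $q_0(Q)$ are both finite. Otherwise both are infinite.*

*Proof.* Let $Q$ be separated. Take $X\in u_0$ and a party $Y\notin u_0$, where $Y=*$ is allowed. Some atom, or the complement of an atom in $\mathrm{var}(Q)\cup\{*\}$, contains $X$ but not $Y$. Call it $S_{XY}$. Then $u_0=\bigcup_X\bigcap_YS_{XY}$.

Symmetric submodular functions are subadditive under intersections and unions. So is $\log r$ for a purification of $\rho$, by Theorem 1 and complementation. Both values are therefore at most the number of pairs $(X,Y)$.

If no atom separates $X$ from $Y$, then multiples of the cut function of the edge $XY$ give $c(Q)=\infty$. For $q_0$, put a maximally entangled state of rank $d$ on $XY$, and give $X$ one more qubit in the maximally mixed state. Make all other variables one-dimensional, and take the supports of the marginals as relations. Then $\mathrm{rmax}(D)=2$ and $|Q(D)|=2d$. ∎

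### 3.3 Main results

We first state the result for pure states.

**Theorem 4** (Rank gap). *For every integer $\lambda\ge1$ there are a finite set $V$ of $2k$ parties, a cut $A$ of size $k$, a family $\mathcal S$ of cuts, a constant $C$, and pure states $\chi_M$ on $V$ for all even $M$, with the following properties.*

1. *Every symmetric submodular $f$ on $V$ satisfies $f(A)\le(3\lambda+5)\max_{S\in\mathcal S}f(S)$.*
2. *For every $S\in\mathcal S$, we have $\log r_S(\chi_M)\le(e^{-\lambda}+o(1))\,kM$ as $M\to\infty$.*
3. *For every $\alpha\in[0,1)$, the marginal of $\chi_M$ on $A$ has $H_\alpha\ge(1-C\alpha-o(1))\,kM$. In particular, $\log r_A(\chi_M)\ge(1-o(1))\,kM$.*

The proof is given in Section 4. We first draw the consequences.

**Theorem 5** (Exponential gap). *For every integer $\lambda\ge1$ there is a conjunctive query $Q$ without functional dependencies such that*
$$q_1(Q)\le c(Q)\le3\lambda+5\qquad\text{and}\qquad e^\lambda\le q_0(Q)<\infty.$$
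*Moreover, there is $\alpha_0>0$, depending on $\lambda$, such that $q_\alpha(Q)\ge e^\lambda/2$ for all $\alpha\in[0,\alpha_0]$.*

*Proof.* Take $\mathrm{var}(Q)=V$ and $u_0=A$. For each $S\in\mathcal S$ other than $\emptyset$ and $V$, include both $S$ and $S^c$ as atoms.

Let $f$ be feasible for the program. Merge $*$ with a fixed variable $Y\notin A$ to obtain a symmetric submodular function on $V$. Each nontrivial cut in $\mathcal S$ has a side that avoids $Y$, and this side is an atom. The merged function is therefore at most $1$ on $\mathcal S$, and it equals $f(A)$ at $A$. Part 1 gives $c(Q)\le3\lambda+5$. Theorem 3 then gives $q_0(Q)<\infty$.

Let the relations of $D_M$ be the supports of the marginals of $\chi_M$. Then $\chi_M\in Q'(D_M)$. Parts 2 and 3 give $q_\alpha(Q)\ge(1-C\alpha)e^\lambda$. ∎

**Corollary 1.** *For every $K$ there are a pure state $\chi$ on finitely many parties and a cut $A$ with $r_A(\chi)\ge2$ such that the following holds. If $f$ is symmetric submodular and $f(S)\le\log r_S(\chi)$ for all $S$, then $f(A)\le\frac1K\log r_A(\chi)$.*

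*Proof.* Choose $\lambda$ with $(3\lambda+5)e^{-\lambda}<1/K$, and take $\chi=\chi_M$ for large $M$. ∎

Thus Theorem 2 does not extend to arbitrarily many parties, even up to a constant factor. This remains true if graph cut functions are replaced by arbitrary von Neumann entropy functions.

## 4 Proof of the rank gap

We start with a maximally entangled state and the trivial inequality $f(A)\le f(A)$. A refinement step replaces one cut on the right-hand side by several new cuts. It keeps the inequality valid, and it changes the state so that the new cuts have slightly smaller rank exponents. The step uses a unitary symmetry of the state and preserves it, so it can be repeated with the same gain each time.

### 4.1 Splitting a submodular function

Suppose that $V$ is partitioned into *cells*. A symmetric submodular function $g$ is *split* if $g(S)=\sum_Pg(S\cap P)$, where $P$ runs over the cells. The next lemma lets us prove inequalities for split functions only.

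**Lemma 1** (Splitting). *Let $f$ be symmetric submodular, let $T$ be the union of a uniformly random set of cells, and let $w=\mathbb Ef(T)$. There is a split function $g$ with $|g(S)-f(S)|\le2w$ for all $S$.*

*Proof.* Write $f(X\mid T)=f(X\cup T)-f(T)$, and define
$$g_P(S)=\mathbb E\,f(S\cap P\mid T\setminus P),\qquad g=\sum_Pg_P.$$
Each $g_P$ is submodular, depends only on $S\cap P$, and vanishes at $\emptyset$. The complement of $(S\cap P)\cup(T\setminus P)$ is $(S^c\cap P)\cup(T^c\setminus P)$, and $T^c$ is distributed like $T$. Hence $g_P(S)=g_P(S^c)$, and $g$ is split.

For fixed $T$, put
$$\Delta_T(S)=\sum_Pf(S\cap P\mid T)-f(S\mid T),\qquad\Gamma_T(S)=f(S\cup T)+f(S\cup T^c)-f(S).$$
A cell lies in $T$ with probability $1/2$, and it then contributes zero to the sum in $\Delta_T$. Thus $g(S)=2\,\mathbb E\sum_Pf(S\cap P\mid T)$, which gives
$$g(S)-f(S)=2\,\mathbb E\Delta_T(S)+\mathbb E\Gamma_T(S)-2w.\tag{3}$$

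Add one element to $S$ and apply submodularity. This shows that $\Delta_T$ is nondecreasing and $\Gamma_T$ is nonincreasing. Since $\Gamma_T(\emptyset)=2f(T)$ and $\Gamma_T(V)=0$, we have $0\le\mathbb E\Gamma_T(S)\le2w$. Also $\Delta_T(\emptyset)=0$, and (3) at $S=V$ gives $\mathbb E\Delta_T(V)=w$. So $0\le\mathbb E\Delta_T(S)\le w$, and the claim follows from (3). ∎

### 4.2 Two consequences of unitary symmetry

We identify $\mathbb C^{2M}$ with $\mathbb C^{\{0,1\}}\otimes\mathbb C^M$. This identifies $\Lambda_{2M}(V)$ with $\Lambda_M(V\times\{0,1\})$, so each party is divided into two.

**Lemma 2.** *If $\psi\in\Lambda_{2M}(V)$ is fixed by $SU(2M)$, then $r_{V\times\{0\}}(\psi)\le(M+1)^{2^{|V|}}$.*

*Proof.* The vector is fixed by the copy of $SU(M)$ that acts on the first half alone. Its support on $V\times\{0\}$ therefore consists of $SU(M)$-fixed vectors of $\Lambda_M(V)$.

The monomials of $\Lambda_M(V)$ correspond to sequences of $M$ subsets of $V$. Every permutation of $[M]$ is realized by a signed permutation matrix in $SU(M)$, which permutes these monomials up to sign. A fixed vector is thus determined by one coefficient for each multiset of $M$ subsets. ∎

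**Lemma 3** (Concentration). *Let $\ell\ge1$, and let $E\subseteq\Lambda(\mathbb C^\ell\otimes\mathbb C^{2M})$ be an $SU(2M)$-invariant subspace. Let $J$ be the derivation induced by the matrix that exchanges the two halves of $\mathbb C^{2M}$. Then $J$ preserves $E$. For $d\ge0$, its eigenvectors in $E$ with eigenvalues outside $[-d,d]$ span a space of dimension at most*
$$2(2M+1)^{\ell^2}\exp\!\Big(-\frac{d^2}{4\ell M}\Big)\dim E.$$

*Proof.* The exchange matrix is Hermitian, with eigenvalues $+1$ and $-1$ each of multiplicity $M$. Hence $e^{\mathrm i\theta J}$ is the action of an element of $SU(2M)$. So $J$ preserves $E$, and we may assume that $E=E_c$ is irreducible.

Take the eigenbasis of $\bigotimes_j\Lambda^{c_j}\mathbb C^{2M}$ formed by monomials in eigenvectors of the exchange matrix. The eigenvalue $\Sigma$ of a uniformly random basis vector is a sum of $\ell$ independent terms. The $j$-th term is the sum of $c_j$ signs drawn without replacement from $M$ plus signs and $M$ minus signs.

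The moment generating function for sampling without replacement is at most that for sampling with replacement [12, Theorem 4]. Therefore
$$\mathbb Ee^{t\Sigma}\le e^{t^2\sum_jc_j/2}\le e^{t^2\ell M},$$
and $\Pr(|\Sigma|>d)\le2e^{-d^2/(4\ell M)}$. Since $E_c$ embeds in this tensor product, the claim follows from (2). ∎

The bound is relative to $\dim E$, however small $E$ is. This is what allows the iteration.

### 4.3 Systems of states

Let $I$ be a set of size $k$. Put $A=\{\mathsf a\}\times I$, $B=\{\mathsf b\}\times I$ and $V=A\cup B$. Up to sign, define
$$\Omega_M=\bigwedge_{i\in I,\ \mu\in[M]}\big(e_{(\mathsf a,i),\mu}+e_{(\mathsf b,i),\mu}\big)\in\Lambda_M(V).$$
This vector spans the top exterior power of a diagonal copy of $\mathbb C^k\otimes\mathbb C^M$. It is therefore fixed by $SU(M)$, and by $SU(k)$ acting simultaneously on $\mathbb C^A$ and $\mathbb C^B$. Its coefficient matrix across $A$ is a signed permutation matrix.

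Let $\Pi=\Pi_A\otimes\Pi_B$ be the orthogonal projector onto the vectors fixed by $SU(\mathbb C^A)\times SU(\mathbb C^B)$.

**Definition 4** (System). A *system* consists of such a set $V$, a partition of $V$ into cells, and vectors $\psi_M\in\Lambda_M(V)$ for all $M\ge1$. The *cost* of a cut is
$$\kappa(S)=\limsup_{M\to\infty}\frac{\log r_S(\psi_M)}{kM}.$$
We require that:

- **(S1)** $\psi_M$ is fixed by $SU(M)$;
- **(S2)** $\Pi\psi_M=\pm\Pi\Omega_M$;
- **(S3)** every union of cells has cost zero;
- **(S4)** $\|\psi_M\|\le2^{O(M)}$.

Constants in asymptotic notation may depend on the system. One side of every cut has at most $k$ parties, so $\kappa(S)\le1$. The next lemma shows that (S2) keeps the rank across $A$ large.

**Lemma 4.** *Every system gives pure states $\chi_M$ on the parties $V$, for even $M$, that satisfy part 3 of Theorem 4 and $\log r_S(\chi_M)\le(\kappa(S)+o(1))\,kM$ for all $S$.*

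*Proof.* Let $\chi$ be the component of $\psi_M$ in which every party has degree $M/2$. Taking this component is a local projection, so it increases neither ranks nor norm. We view $\chi$ as an ordinary tensor in $\bigotimes_v\Lambda^{M/2}\mathbb C^M$. The degrees are fixed, so reordering the parties changes only a global sign. The two meanings of $r_S(\chi)$ therefore agree.

Let $W_A\subseteq\Lambda_M(A)$ be the space of $SU(\mathbb C^A)$-fixed vectors of degree $kM/2$, and define $W_B$ likewise. Invariance under diagonal matrices forces every party to have degree $M/2$ in these spaces.

The space $W_A$ is $SU(M)$-invariant. It contains $\bigwedge_{\mu\le M/2}\bigwedge_{v\in A}e_{v,\mu}$, which is a highest weight vector for the diagram with $k$ columns of length $M/2$. By (2),
$$\dim W_A\ge2^{kM-o(M)}.$$

The simultaneous $SU(k)$-invariance of $\Omega_M$ gives $\Pi\Omega_M=(\Pi_A\otimes1)\Omega_M$. The vector $\Omega_M$ has total degree $kM$, so (S2) yields
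$$(\Pi_{W_A}\otimes\Pi_{W_B})\chi=(\Pi_{W_A}\otimes\Pi_{W_B})\psi_M=\pm(\Pi_{W_A}\otimes1)\Omega_M.$$
The last vector has $\dim W_A$ singular values equal to one across $A$. Projections do not increase singular values, so $\chi$ has at least $\dim W_A$ singular values that are at least one.

The marginal $\rho_A$ of $\chi_M=\chi/\|\chi\|$ thus satisfies $\operatorname{Tr}\rho_A^\alpha\ge\|\chi\|^{-2\alpha}\dim W_A$, where the left side means the rank if $\alpha=0$. Now apply (S4). ∎

### 4.4 The refinement step

Fix $0<\delta\le1/2$ and an integer $L\ge8/\delta^2$. For a system on $V$, put
$$V'=V\times[L]\times\{0,1\},\qquad\widetilde S=S\times[L]\times\{0,1\}\quad(S\subseteq V).$$
The two sides of $V'$ are $\widetilde A$ and $\widetilde B$, each of size $k'=2Lk$. The new cells are the sets $P\times\{j\}\times\{0,1\}$, where $P$ is an old cell and $j\in[L]$.

**Lemma 5** (Refinement). *For every system on $V$ and every nonempty cut $U\subseteq V$, there are a system on $V'$, with cost $\kappa'$, and nonempty cuts $Y,U_1,\dots,U_L\subseteq V'$ such that:*

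1. *$\kappa'(\widetilde S)\le\kappa(S)$ for all $S\subseteq V$;*
2. *$\kappa'(Y)\le2h(\delta)$;*
3. *$\kappa'(U_j)\le(1-1/L)\,\kappa(U)$ for all $j$;*
4. *if $g$ is split on $V'$, then $S\mapsto g(\widetilde S)$ is split on $V$, and*
$$g(\widetilde U)\le\frac1L\,g(Y)+\frac1L\sum_{j=1}^Lg(U_j).$$

*Proof.* Let $V_j=V\times\{j\}\times\{0,1\}$ and $Z=V\times[L]\times\{0\}$. The new cuts are
$$Y=Z\triangle\widetilde U,\qquad U_j=(\widetilde U\setminus V_j)\cup(Z\cap V_j).$$

*Step 1: the inequality.* For each old cell $P$, the set $\widetilde P$ is a union of new cells. This gives the first claim in part 4. Each $V_j$ is also a union of new cells, so
$$g(U_j)=g(\widetilde U)-g(\widetilde U\cap V_j)+g(Z\cap V_j).$$
Summing over $j$ gives $\sum_jg(U_j)=(L-1)g(\widetilde U)+g(Z)$. By (1), $g(Z)+g(Y)\ge g(\widetilde U)$. This proves part 4.

*Step 2: the new vectors.* Using the identification of Section 4.2, place a copy $\psi^{(j)}$ of $\psi_{2M}$ in $\Lambda_M(V_j)$. Put
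$$\Psi=\psi^{(1)}\wedge\dots\wedge\psi^{(L)}.$$
This vector is fixed by $SU(2M)$ acting on all copies at once.

Let $X$ be the linear map that exchanges $e_{(v,j,0),\mu}$ and $e_{(v,j,1),\mu}$ when $v\in U$, and sends both to zero when $v\notin U$. It exchanges $n=L|U|M\le k'M$ pairs of generators. Let $J$ be the derivation of $\Lambda_M(V')$ that extends $X$. It is Hermitian, with integer eigenvalues in $[-n,n]$, and $e^{\mathrm i\theta J}$ is the automorphism induced by $e^{\mathrm i\theta X}$.

Put $d=\lfloor\delta k'M\rfloor$. Let $p$ be the polynomial of degree at most $2d$ with $p(t)=\mathrm i^{-t}$ for the integers $|t|\le d$. For integers $t$, let $\varphi(t)=p(t)\,\mathrm i^t$. We define
$$\psi'_M=\varphi(J)\Psi=p(J)\,e^{\mathrm i\pi J/2}\,\Psi.\tag{4}$$
Note that $\varphi(t)=1$ for $|t|\le d$.

*Step 3: old cuts and the system axioms.* By the discrete Fourier transform, $\varphi(J)$ is a linear combination of $2n+1$ operators $e^{\mathrm i\theta J}$. Consider a cut of the form $\bigcup_jS_j\times\{j\}\times\{0,1\}$. Each $e^{\mathrm i\theta X}$ preserves the generator spaces of both of its sides. By (R1) and (R2), its cost is at most $\frac1L\sum_j\kappa(S_j)$. This proves part 1 and (S3).

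Property (S1) holds because $J$ commutes with $SU(M)$.

For (S2), let $\Pi'$ and $\Omega'_M$ refer to $V'$. The map $e^{\mathrm i\theta X}$ comes from a matrix on $\mathbb C^{V'}$ with unitary $2\times2$ blocks of determinant one. Each block lies inside $\widetilde A$ or inside $\widetilde B$. The matrix thus belongs to $SU(\mathbb C^{\widetilde A})\times SU(\mathbb C^{\widetilde B})$. Hence $\Pi'J=0$, and
$$\Pi'\psi'_M=\varphi(0)\,\Pi'\Psi=\Pi'\Psi.$$
The same group contains the old group acting on any single copy $V_j$. We may therefore apply the old projector to each factor of $\Psi$ before applying $\Pi'$. By (S2) for the old system, this gives $\Pi'\Psi=\pm\Pi'\Omega'_M$.

For (S4), Newton's interpolation formula gives $p(t)=\sum_{s\le2d}a_s\binom{t+d}s$ with $|a_s|\le2^s$. Since $|\binom xs|\le2^{|x|+s}$ for integers $x$, we obtain $\|\varphi(J)\|\le2^{O(M)}$.

*Step 4: the cut $Y$.* By Lemma 2 and (R2), $r_Z(\Psi)\le M^{O(1)}$. The map $e^{\mathrm i\pi X/2}$ equals $\mathrm iX$ on the generators of $\widetilde U$, and it fixes the other generators. It carries the cut $Z$ to the cut $Y$, so (R1) gives
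$$r_Y(e^{\mathrm i\pi J/2}\Psi)\le M^{O(1)}.$$

It remains to bound the effect of $p(J)$. Write $\gamma_e^*$ for left multiplication by a generator $e$, and $\gamma_e$ for its adjoint. Then $J$ is the sum of $\gamma_e^*\gamma_{e'}+\gamma_{e'}^*\gamma_e$ over the $n$ exchanged pairs. Exactly one generator of each pair belongs to $Y$.

On $\Lambda_M(Y)\otimes\Lambda_M(Y^c)$, each term of $J$ therefore has the form $\pm\gamma\Theta\otimes\gamma'$. Here $\Theta$ is the parity operator of $\Lambda_M(Y)$, and $\gamma$ is one of $2n$ operators on $\Lambda_M(Y)$. These operators anticommute with $\Theta$, and their anticommutators with each other are scalars. A product of at most $2d$ of them is thus a linear combination of ordered products of at most $2d$ distinct ones.

Grouping terms by the left factor, we write $p(J)$ as a sum of at most
$$2\sum_{s\le2d}\binom{2n}s\le2\sum_{s\le2\delta k'M}\binom{2k'M}s\le2^{\,2h(\delta)k'M+1}$$
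product operators. By (4), this proves part 2.

*Step 5: the cuts $U_j$.* Write $\psi'_M=\Psi+\eta$, where $\eta=(\varphi(J)-1)\Psi$.

The cut $U_j$ divides $L-1$ of the factors of $\Psi$ along $U$, and it divides the remaining factor as in Lemma 2. Hence
$$\log r_{U_j}(\Psi)\le\big((1-1/L)\kappa(U)+o(1)\big)k'M.\tag{5}$$

Let $E$ be the support of $\Psi$ on $\widetilde U$. By (R2), $\log\dim E\le(\kappa(U)+o(1))k'M$. Since $\Psi$ is fixed by $SU(2M)$, the space $E$ is an invariant subspace of $\Lambda(\mathbb C^\ell\otimes\mathbb C^{2M})$, where $\ell=L|U|\le k'$.

The operator $J$ acts only on the $\widetilde U$ side, as the derivation of Lemma 3. Since $\varphi-1$ vanishes on the integers in $[-d,d]$, the support of $\eta$ on $\widetilde U$ lies in the space bounded by that lemma. Therefore
$$\log r_{\widetilde U}(\eta)\le\big(\kappa(U)-\delta^2/4+o(1)\big)k'M,$$
with the convention $\log0=-\infty$.

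Finally, $|U_j\triangle\widetilde U|=|V|=k'/L$. By (R3),
$$\log r_{U_j}(\eta)\le\big(\kappa(U)-\delta^2/4+1/L+o(1)\big)k'M.$$
We have $\delta^2/4\ge2/L$ and $\kappa(U)\le1$. So $\eta$ also obeys the bound in (5), and part 3 follows. ∎

**Example 2.** One step already gives a violation. Start from $k=1$, one cell, $\psi_M=\Omega_M$ and $U=A$. By Lemma 4, the cut $\widetilde A$ has cost $1$. The weighted cost of the right-hand side in part 4 is at most $1-1/L+2h(\delta)/L$. This is below $1$ for $\delta=1/10$ and $L=800$. Lemma 1 extends the inequality to all symmetric submodular functions, adding only cuts of cost zero.

### 4.5 Iteration

*Proof of Theorem 4.* Choose $\delta\in(0,1/2]$ with $2h(\delta)\le e^{-\lambda}$, and an integer $L\ge8/\delta^2$. We claim that for every integer $t\ge0$ there are a system and two finite lists $\mathcal U,\mathcal Y$ of nonempty cuts, with positive weights $x_S$, such that:

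- every split function satisfies $g(A)\le\sum_{S\in\mathcal U}x_Sg(S)+\sum_{S\in\mathcal Y}x_Sg(S)$;
- $\mathcal U$ has total weight $1$, and its cuts have cost at most $(1-1/L)^t$;
- $\mathcal Y$ has total weight $t/L$, and its cuts have cost at most $2h(\delta)$.

For $t=0$, take the initial system of Example 2, with $\mathcal U=(A)$ and $\mathcal Y$ empty.

To pass from $t$ to $t+1$, process the present members of $\mathcal U$ one at a time. For a member $U$ of weight $x$, apply Lemma 5. Replace $U$ by $U_1,\dots,U_L$, each of weight $x/L$, and add $Y$ to $\mathcal Y$ with weight $x/L$. Replace every other listed cut $S$ by $\widetilde S$.

Part 4 of the lemma preserves the inequality, and part 1 preserves the cost bounds of the other cuts. Parts 2 and 3 bound the costs of the new cuts. Once all the original members have been processed, the claim holds for $t+1$.

Now take $t=\lambda L$. Let $\mathcal S$ consist of the cuts in $\mathcal U$ and $\mathcal Y$ together with all unions of cells. Every cut in $\mathcal S$ has cost at most $e^{-\lambda}$. Lemma 4 therefore gives parts 2 and 3 of the theorem.

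For part 1, let $f$ be symmetric submodular, and put $F=\max_{S\in\mathcal S}f(S)$. Lemma 1 gives a split function $g$ within $2F$ of $f$. The two lists have total weight $1+\lambda$, so
$$f(A)\le g(A)+2F\le(1+\lambda)\cdot3F+2F=(3\lambda+5)F.\qquad∎$$

## 5 Discussion

The classical argument chooses one witness for each answer and makes the answers equally likely. Theorem 5 shows that this has no quantum counterpart, even approximately. In our databases, every state on the join has head entropy at most a fraction $(3\lambda+5)e^{-\lambda}+o(1)$ of $\log|Q(D)|$. Local filters and their limits cannot repair this, because they do not increase ranks. The filtering method of [4, 5] therefore cannot transfer all consequences of strong subadditivity to ranks.

The results have limits. Our queries are very large, and we do not know the least number of variables for which $q_0(Q)>c(Q)$. The range of positive orders in Theorem 5 depends on $\lambda$, so we have not shown an unbounded gap at any fixed $\alpha>0$. We also do not know whether $q_0(Q)$ is bounded by some function of $c(Q)$.

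A further question concerns the number $m$ of atoms. Razborov's theorem on submodular complexity measures [15] gives $c(Q)=O(m)$ for separated queries. It remains open whether $q_0(Q)=O(m)$.

## 6 Conclusion

We studied worst-case size bounds for conjunctive queries whose relations are subspaces. Strong subadditivity decides whether the size exponent is finite, but the exponent can be exponentially larger than the bound it gives. The failure already occurs without functional dependencies, where the classical exponent is given by a linear program [2, 11]. Sound size bounds for general queries on quantum data will need rank inequalities with their own proofs, such as the linearized Loomis–Whitney inequality of Gromov [7].
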